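# Orthogonalization Is KL-Shampoo Averaged over Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon orthogonalizes a stochastic gradient and stores no second moments. KL-Shampoo estimates two coupled Kronecker factors. We prove that the first method computes the second in expectation: the linear response of the orthogonalized gradient is KL-Shampoo's preconditioner averaged over all damping levels. The noise may be a minibatch sum of bounded terms, and need not be Gaussian, symmetric or Kronecker. The error is relative and holds in every direction at once. It vanishes with width and batch size whenever KL-Shampoo's fixed point is stable and leaves no dominant noise direction. The condition number enters only through a logarithm in the hypothesis. An explicit nonlinear formula covers signals of any strength.

We then determine how much whitening orthogonalization recovers in Pro-KLShampoo: up to constants, it supplies the unstored right factor plus an explicit flat floor. We also show that KL-Shampoo's is the only Kronecker whitening after which the averaged preconditioner is scalar, and that on square layers with nearly white noise, Muon acts as Shampoo with exponent $2/5$.

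## 1 Introduction

Shampoo (Gupta et al., 2018) and KL-Shampoo (Lin et al., 2025) precondition a matrix gradient with accumulated statistics. Muon (Jordan et al., 2024) replaces it by its polar factor. The two families agree when accumulation is switched off (Bernstein and Newhouse, 2024; Eschenhagen et al., 2026). This does not explain how orthogonalizing one noisy matrix can substitute for *population* statistics.

Pro-KLShampoo (Sun and Wei, 2026) relies on that substitution. It keeps the left factor $L$, discards the right factor outside a small subspace, and orthogonalizes the rest. The justification is that $\mathrm{polar}(L^{-1/2}G)$ has the form of the KL-Shampoo step with $\mathbb E[G^\top L^{-1}G]$ replaced by one sample. That sample is far from its expectation, and is singular on a wide layer. It therefore remains to find which preconditioner orthogonalization actually applies.

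Existing formulas treat isotropic noise (Xie, 2026; Chen et al., 2026) or a least-squares model (Paquette et al., 2026). We treat general covariances, and the answer turns out to be given by KL-Shampoo's own equations. Our contributions:

1. We identify the mean orthogonalized update with an average of damped KL-Shampoo steps, with vanishing relative error (Theorem 1).
2. We prove Pro-KLShampoo's recovery principle with the expectation restored, and find the floor below which it fails (Theorem 2).
3. We characterize KL-Shampoo's whitening through orthogonalization, compute Muon's effective exponents, and obtain a formula for Pro-KLShampoo's mixing weight (Claims 2 and 3).

## 2 Background

Write the stochastic gradient as $G=M+N\in\mathbb R^{m\times n}$ with $M=\mathbb EG$, and put $d=m+n$. With row-major vectorization, $N$ has covariance $\Sigma_{ij,kl}=\mathbb EN_{ij}N_{kl}$. Its partial transpose is $\Sigma^{\rm pt}_{ij,kl}=\mathbb EN_{il}N_{kj}$. The two coincide for sums of independent centered rank-one matrices. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

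### 2.1 KL-Shampoo and its damping path

For $t>0$, consider the following objective on positive definite pairs:
$$\mathcal J_t(L,R)=\log\det L+\log\det R+\mathbb E\,\mathrm{Tr}(L^{-1}NR^{-1}N^\top)+t\,\mathrm{Tr}L^{-1}+t\,\mathrm{Tr}R^{-1}.$$
Its stationarity conditions are
$$L_t=tI+\mathbb E[NR_t^{-1}N^\top],\qquad R_t=tI+\mathbb E[N^\top L_t^{-1}N].\tag{1}$$
These are KL-Shampoo's equations, in the normalization of Eschenhagen et al. (2026), with damping $t$. On a square layer $\mathcal J_0$ is the KL objective of Lin et al. (2025), up to rescaling. On a rectangular layer, (1) is the square problem for the gradient padded with zeros. Put $K_t=L_t^{-1}\otimes R_t^{-1}$, the map $X\mapsto L_t^{-1}XR_t^{-1}$.

**Claim 1 (Damping path).** *System (1) has a unique positive definite solution. It minimizes $\mathcal J_t$, is smooth in $(t,\Sigma)$, and satisfies*
$$\mathrm{Tr}(I-tL_t^{-1})=\mathrm{Tr}(I-tR_t^{-1})=\langle K_t,\Sigma\rangle,\qquad \|K_t\|\le\min\{t^{-2},\lambda_{\min}(\Sigma)^{-1}\}.\tag{2}$$

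### 2.2 Orthogonalization

For $\varepsilon\ge0$ let $\mathrm{polar}_\varepsilon(G)=G(G^\top G+\varepsilon^2I)^{\dagger/2}$, so that $\mathrm{polar}_0=\mathrm{polar}$. Let $\nu$ be the image of the measure $\frac2\pi du$ on $(0,\infty)$ under $t=\sqrt{u^2+\varepsilon^2}$. Since $\int(t^2+x)^{-1}d\nu=(\varepsilon^2+x)^{-1/2}$,
$$\mathrm{polar}_\varepsilon(G)=\int G(t^2I+G^\top G)^{-1}\,d\nu(t).\tag{3}$$
The *implicit preconditioner* $\mathcal P$ is the Jacobian of $M\mapsto\mathbb E\,\mathrm{polar}_\varepsilon(M+N)$ at $M=0$.

## 3 The Mean Orthogonalized Update

We compare $\mathcal P$ with KL-Shampoo averaged over damping:
$$\boxed{\;K=\int L_t^{-1}\otimes R_t^{-1}\,d\nu(t).\;}$$
The factors appear with exponent one. As in (3), the average produces the square root.

**Noise model.** Either $N$ is Gaussian, or $N=\sum_aZ_a$ is a finite sum of independent, centered, bounded matrices with covariances $w_a\Sigma$. The second case includes a minibatch of i.i.d. examples, and a momentum buffer of such minibatches at fixed weights.

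For $\varepsilon>0$, set $\chi=d(1+\|\Sigma\|/\varepsilon^2)$. We allow $\varepsilon=0$ when $N$ is Gaussian, $\Sigma\succ0$ and $|m-n|\ge40$, and then set $\chi=d\,\mathrm{cond}(\Sigma)$.

**Parameters.** At level $t$, write
$$\tilde X=L_t^{-1/2}XR_t^{-1/2},\qquad \hat X=\begin{pmatrix}0&\tilde X\\ \tilde X^\top&0\end{pmatrix},\qquad \mathcal S(Y)=\mathbb E[\hat NY\hat N].$$
The error is governed by four quantities, all measured after whitening.

- The *largest directional variance* is $v_t^2=\max\{\|K_t^{1/2}\Sigma K_t^{1/2}\|,\|K_t^{1/2}\Sigma^{\rm pt}K_t^{1/2}\|\}$. For white noise it is at most $1/\max(m,n)$.
- The *size of one example* is $\beta_t=\max_a\operatorname{ess\,sup}\|\tilde Z_a\|$. For Gaussian noise set $\beta_t=0$.
- The *relaxation time* is $\tau_t=\|\sum_{j\ge0}\mathcal S^j(I)\|$. The name reflects that $-\mathcal S$ is the linearization of the iteration (1).
- The *effective rank of the signal* is $\rho_t=\sum_is_i^2/(1+s_i^2)$, where $s_i$ are the singular values of $\tilde M$. It is at most $\min\{\operatorname{rank}M,\|\tilde M\|_F^2\}$.

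Let $v,\beta,\tau,\rho$ be their suprema over positive $t\ge\varepsilon$.

**Theorem 1 (Orthogonalization averages KL-Shampoo).** *There are universal constants $c,C>0$ with the following property. Suppose*
$$\tau^{12}\big(v^2\rho+(v^2+\beta)\log^3\chi\big)\le c,\tag{4}$$
*and put $\delta=C\tau^{12}\big(v^2(1+\rho)+\beta\big)$.*

*(a) The implicit preconditioner satisfies $(1-\delta)K\preceq\mathcal P\preceq(1+\delta)K$. Here one may take $\rho=0$.*

*(b) There are matrices $E_t$ with $\|E_t\|_F\le\delta\sqrt{\rho_t}$ such that*
$$\mathbb E\,\mathrm{polar}_\varepsilon(G)-\mathbb E\,\mathrm{polar}_\varepsilon(N)=\int L_t^{-1/2}\big[\tilde M(I+\tilde M^\top\tilde M)^{-1}+E_t\big]R_t^{-1/2}\,d\nu.$$

*(c) Suppose also that $N$ and $-N$ have the same law and $M\ne0$. Then $\langle M,\mathbb E\,\mathrm{polar}_\varepsilon(G)\rangle$ lies within a factor $1\pm\delta$ of $\int\rho_t\,d\nu$. If $L_t^G,R_t^G$ solve (1) with the uncentered gradient $G$ in place of $N$, then*
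$$\frac34-\delta\;\le\;\frac{\int\langle M,(L_t^G)^{-1}M(R_t^G)^{-1}\rangle\,d\nu}{\langle M,\mathbb E\,\mathrm{polar}_\varepsilon(G)\rangle}\;\le\;1+\delta .$$

The proof is in Appendix C. Because (a) is a Loewner bound, it is as accurate on the smallest eigenvalue of $K$ as on the largest. Part (c) uses the uncentered statistics that KL-Shampoo accumulates in practice, and has no restriction on $\|M\|$.

*Remark (exact orthogonalization).* When $\varepsilon>0$, the hypothesis also gives
$$\big\|L_\varepsilon^{1/2}\,\mathbb E[\mathrm{polar}(G)-\mathrm{polar}_\varepsilon(G)]\,R_\varepsilon^{1/2}\big\|\le2\varepsilon.\tag{5}$$
So (b) describes the exact polar factor, up to an additive error, on square layers and for non-Gaussian noise too.

*Remark (a few dominant directions).* The proof treats each $t$ separately, and the integrand in (3) is $t^{-2}$-Lipschitz. If (4) holds only for $t\le t_1$, where $t_1\ge2\varepsilon$, then (a) holds with an additional error $O(1/t_1)I$.

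### 3.1 The whitening that orthogonalization recovers

We now take $G$ to be the matrix that Pro-KLShampoo orthogonalizes. It has been whitened on the left, and $n$ is the dimension of the complement subspace. Assume that for some $B\succ0$ and $\kappa\ge1$,
$$I\otimes B\preceq\Sigma\preceq\kappa\,I\otimes B,\qquad \pm\Sigma^{\rm pt}\preceq\kappa\,I\otimes B.\tag{6}$$
Left whitening produces this condition. Suppose the raw noise $N_0$ obeys the same bounds with some $A\otimes B_0$ and constant $\kappa_0$. For any $\hat R\succ0$, the factor $L\propto\mathbb E[N_0\hat R^{-1}N_0^\top]$ is within a factor $\kappa_0$ of a multiple of $A$. Thus (6) holds with $\kappa=\kappa_0^2$, whichever subspace is tracked.

Let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $B$, with $b_j=0$ for $j>n$. We require that the spectrum has no cliff at index $m$: for some $\gamma\in(0,\frac12]$,
$$m\,b_{\lceil(1-\gamma)m\rceil}\le\kappa\big(m\,b_{\lceil(1+\gamma)m\rceil}+\varepsilon^2\big).\tag{7}$$
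This permits spikes of any height. It holds for every $B$ if $n<(1-\gamma)m$, as on the complement of a square layer. On wide layers it holds for flat and power-law tails. When $m=n$, it is a lower bound on $\varepsilon$.

**Theorem 2 (Whitening down to a flat floor).** *Assume (6) and (7), and put $\lambda=\sum_{j>m}b_j$. Let $\asymp$ hide factors polynomial in $\kappa/\gamma$. Then $v^2\le\kappa^2/m$ and $\tau\asymp1$. Hence Theorem 1 applies once $\rho/m+(1/m+\beta)\log^3\chi\le c(\kappa,\gamma)$, and then*
$$\mathcal P\asymp I\otimes\big(\mathbb E[N^\top N]+(\lambda+\varepsilon^2)I\big)^{-1/2}.$$
*If the noise is also symmetric, then*
$$\boxed{\;\langle M,\mathbb E\,\mathrm{polar}_\varepsilon(G)\rangle\asymp\big\langle M,\;M\big(\mathbb E[G^\top G]+(\lambda+\varepsilon^2)I\big)^{-1/2}\big\rangle.\;}$$

The proof is in Appendix D. The theorem covers every signal of rank up to a constant fraction of $m$. On the complement of a square layer $\lambda=0$, so the whole discarded factor is recovered up to constants. On a wide layer the recovered factor is $B+(\lambda/m)I$. Spikes missed by the tracked subspace are whitened, while all directions below $\lambda/m$ receive comparable gains.

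### 3.2 The whitening that orthogonalization preserves

**Claim 2 (Characterization of KL whitening).** *Let $\Sigma\succ0$. Then $K$ is a multiple of the identity if and only if $\mathbb E[NN^\top]$ and $\mathbb E[N^\top N]$ are.*

Apply the claim to $L^{-1/2}NR^{-1/2}$. Its averaged preconditioner is scalar exactly when $L\propto\mathbb E[NR^{-1}N^\top]$ and $R\propto\mathbb E[N^\top L^{-1}N]$. These are KL-Shampoo's undamped equations, for layers of any shape. Every other Kronecker whitening leaves a nonscalar $K$.

### 3.3 Effective exponents and the mixing weight

Let $y=m/n\le1$ and $\omega_y(\xi)=\sqrt{(1-\xi)(1-y\xi)/\xi}$, and define
$$c_y=\frac2\pi\int_0^1\omega_y\,d\xi,\qquad p_y=\frac{2\int_0^1\xi\,\omega_y\,d\xi}{\int_0^1\omega_y\,d\xi}.$$

**Claim 3 (Effective exponents).** *Take $\varepsilon=0$ and $\Sigma=I+h\Theta$ with $\mathrm{Tr}\,\Theta=0$. Put $L=\frac1n\mathbb E[NN^\top]$ and $R=\frac1m\mathbb E[N^\top N]$. As $h\to0$,*
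$$K=\frac{c_y}{\sqrt n}\,L^{-p_y}\otimes R^{-yp_y}+o(h).$$
*In particular $p_1=2/5$, and $p_y\to1/2$ as $y\to0$.*

Claims 2 and 3 are proved in Appendix E. In GPT-2 (124M) with tracked rank $128$, small variations of the tail are whitened with exponent about $0.43$ on attention layers and about $0.13$ on MLP layers.

The order $v^2$ in Theorem 1 is sharp. For $m=1$ and standard Gaussian noise, $v^2=1/n$ and $\tau\le3$. There $\sqrt n\,\mathcal P=\mathbb E\|N\|/\sqrt n=1-\frac1{4n}+O(n^{-2})$, whereas $\sqrt nK=1-\frac1{8n}+O(n^{-2})$.

**Calibrating $\alpha_{\rm kl}$.** Sun and Wei weight the subspace update by $\alpha_{\rm kl}$ and the complement by an aspect factor $c_a$. Suppose the signal is weak and the noise has exactly the fitted covariance, independently across steps. Nesterov momentum $\mu$ multiplies the noise level by $w=((1+\mu)^2+\mu^4/(1-\mu^2))^{1/2}$. To leading order, the mean update is then parallel to their restricted KL step when
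$$\alpha_{\rm kl}=\frac{c_a\,c_y}{w\sqrt{n_{\max}}},$$
where $n_{\max}$ is the longer side of the complement. For $\mu=0.95$ and tracked rank $128$, this ranges from $0.004$ to $0.010$ over all layers of their four models. They selected $0.005$ or $0.01$. Their grid had at most three points, so this is only a consistency check.

## 4 Conclusion

Orthogonalization applies, in expectation, the solutions of KL-Shampoo's coupled equations without ever forming them. After left whitening this amounts to the missing right factor plus a flat floor.

**Limitations.** The results concern the mean of one step. The constants and the power of $\tau$ are not optimized and certify nothing numerically at current widths. We analyze $\mathrm{polar}_\varepsilon$ rather than a Newton–Schulz polynomial. For the exact polar factor on square layers, or with non-Gaussian noise, we obtain only the additive bound (5). Strong signals of nearly full rank are not covered.

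## A Related work

**Orthogonalization under noise.** Xie (2026) and Chen et al. (2026) show that $\mathcal P$ is scalar for isotropic Gaussian noise. Xie also obtains $c_1=8/(3\pi)$, introduces response matching with a linear method, and expresses the response for general Gaussian covariance as an unevaluated expectation. Paquette et al. (2026) use deterministic equivalents and a resolvent integral to derive square-root preconditioning in matrix least squares. Eschenhagen et al. (2026) show that an instantaneous form of KL-Shampoo converges to spectral descent. Theorem 1 instead involves the population factors of a general noise distribution.

**Random matrices.** System (1) is a matrix Dyson equation (Helton et al., 2007; Ajanki et al., 2019). Mai and Speicher (2024) connect the associated free model to operator scaling through determinants. Bandeira et al. (2023, Theorem 2.8) approximate the mean resolvent for any Gaussian covariance, with an absolute error that grows as $t^{-5}$. To integrate (3) and then linearize, we need an error that is uniform as $t\to0$ and vanishes with the signal. The floor in Theorem 2 is analogous to the implicit ridge of sketching (LeJeune et al., 2024).

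**Borrowed techniques.** We use integration by parts with the Poincaré inequality as in Haagerup and Thorbjørnsen (2005), a factorization in the manner of Lehner (1999), and a variant of the crossing bound of Bandeira et al. (2023). Claim 1 is standard, and we prove it by geodesic convexity (Wiesel, 2012).

## B Proof of Claim 1 (damping path)

A minimizer exists because $\log x+t/x\to\infty$ as $x\to0$ or $x\to\infty$. Any two pairs are joined by a curve $L^{-1}=X^{1/2}e^{uA}X^{1/2}$, $R^{-1}=Y^{1/2}e^{uB}Y^{1/2}$. Along it the log-determinants are affine in $u$, and the other terms are nonnegative combinations of exponentials. The sum of the damping terms is strictly convex unless the curve is constant. So the stationary point is unique.

Multiplying (1) by the inverse factors and taking traces gives the identities in (2). The norm bound follows from $L_t,R_t\succeq tI$ and $L_t\succeq\lambda_{\min}(\Sigma)\mathrm{Tr}(R_t^{-1})I$. After whitening, (1) reads
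$$T+\mathcal S(I)=I,\qquad T:=\mathrm{Diag}(tL_t^{-1},tR_t^{-1})\succ0.\tag{8}$$
The completely positive map $\mathcal S$ therefore has norm $\|\mathcal S(I)\|<1$. Hence $\tau_t<\infty$, and the implicit function theorem gives smoothness. ∎

## C Proof of Theorem 1

Fix $t$ and drop it from the notation, so that $\rho=\rho_t$ and so on. Here $\lesssim$ hides universal constants. Put $\zeta=v^2+\beta$ and $\delta_0=\tau^{12}(v^2(1+\rho)+\beta)$. With $J=\mathrm{Diag}(I_m,-I_n)$, define
$$H_M=JT+\hat M+\hat N,\qquad Q_M=H_M^{-1},\qquad\bar Q_M=\mathbb EQ_M,\qquad g=(J+\hat M)^{-1}.$$
With $\Lambda=\mathrm{Diag}(L,R)$, direct inversion gives
$$Q_M=\Lambda^{1/2}\begin{pmatrix}t(t^2+GG^\top)^{-1}&G(t^2+G^\top G)^{-1}\\ (t^2+G^\top G)^{-1}G^\top&-t(t^2+G^\top G)^{-1}\end{pmatrix}\Lambda^{1/2}.\tag{9}$$
Similarly,
$$g_{11}=(I+\tilde M\tilde M^\top)^{-1},\qquad g_{22}=-(I+\tilde M^\top\tilde M)^{-1},\qquad g_{12}=\tilde M(I+\tilde M^\top\tilde M)^{-1}.$$
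Write $Y_{\rm d}$ and $Y_{\rm o}$ for the block-diagonal and off-diagonal parts of $Y$. Then
$$\|g\|\le1,\qquad\|(g-J)_{\rm d}\|_*=2\rho,\qquad\|g-J\|_F=\|\hat Mg\|_F=\sqrt{2\rho}.\tag{10}$$

**Proposition 4 (One damping level).** *Under (4), the matrix $\Xi_M=g^{-1}(\bar Q_M-g)g^{-1}$ satisfies*
$$\|\Xi_M\|\lesssim\delta_0,\qquad\|(\Xi_M-\Xi_0)_{\rm o}\|_F\lesssim\delta_0\sqrt\rho .$$

Sections C.1–C.4 prove the proposition. Section C.5 deduces the theorem.

### C.1 Bounds on the covariance map

Choose symmetric off-diagonal matrices $A_i$ such that $\sum_i\xi_iA_i$, with $\xi_i$ independent standard Gaussians, has the covariance of $\hat N$. Then $\mathcal S(Y)=\sum_iA_iYA_i$ and $\sum_i\langle A_i,Y\rangle^2\le2v^2\|Y\|_F^2$.

Cauchy–Schwarz on rank-one $Y$ gives $\|\mathcal S(Y)\|\le2v^2\|Y\|_*$. The map $\mathcal S$ preserves both block types, and acts on off-diagonal blocks through the whitened $\Sigma^{\rm pt}$. Hence
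$$\|\mathcal S(Y_{\rm o})\|_F\le v^2\|Y_{\rm o}\|_F,\qquad\|\mathcal S(Y)\|\le2v^2\|Y_{\rm d}\|_*+v^2\|Y_{\rm o}\|_F.\tag{11}$$
For block-diagonal $Y$ we have $\mathcal S(JY)=-J\mathcal S(Y)$, so (8) gives $JT=J+\mathcal S(J)$. The block-diagonal matrix $W=\sum_j\mathcal S^j(I)$ satisfies
$$I\preceq W\preceq\tau I,\qquad\mathcal S(W)=W-I,\qquad\|\mathcal S^j(I)\|\le\tau(1-1/\tau)^j.\tag{12}$$

We also need the following bounds, for matrices $X,Y$ and a unit vector $x$:
$$\sum_i\|x^\top\mathcal S(XA_iY)\|^2\le4v^4\|X\|^2\|Y\|^2,\qquad\sum_i\|\mathcal S(XA_iY)\|_F^2\le4v^4\|X\|_F^2\|Y\|^2.\tag{13}$$
To prove them, consider the linear map $\ell(A)=U\mathcal S(XAY)$. Then
$$\sum_i\|\ell(A_i)\|_F^2\le2v^2\|\ell\|_{\rm HS}^2=2v^2\sum_{j,k}\langle UA_jX,UA_kX\rangle\langle YA_j,YA_k\rangle.$$
The second Gram matrix has norm at most $2v^2\|Y\|^2$. So the right side is at most $4v^4\|Y\|^2\sum_j\|UA_jX\|_F^2$. Take $U=x^\top$ or $U=I$, and use $\sum_jA_j^2\preceq I$. Transposing gives the second bound with the two norms exchanged.

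### C.2 A resolvent bound uniform in the damping

Let $l_i$ be the creation operators on full Fock space, so $l_i^*l_j=\delta_{ij}$. We use one external result.

**Fact** (Bandeira et al., 2023, Theorem 2.1; Brailovskaya and van Handel, 2024, Section 2). *Let $X$ be a deterministic symmetric $d\times d$ matrix $A_0$ plus a sum of independent centered symmetric matrices of norm at most $\beta$, whose total covariance is that of $\sum_i\xi_iA_i$ above. For $x\ge0$, with probability at least $1-Cde^{-x}$, every eigenvalue of $X$ is within*
$$C\big(v^{1/2}\log^{3/4}d+v\sqrt x+\beta^{1/3}x^{2/3}+\beta x\big)$$
*of the spectrum of $X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes(l_i+l_i^*)$.*

By the central limit theorem, the sum may also contain an independent Gaussian term.

**A gap in the free spectrum.** Let $\mathcal C=\sum_igA_i\otimes l_i$. Expanding, and using $JT=J+\mathcal S(J)$, gives
$$(1+\mathcal C)^*g^{-1}(1+\mathcal C)=(H_M)_{\rm free}+\mathcal S(g-J).\tag{14}$$
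By (10), $gWg-W$ has diagonal part of nuclear norm $\lesssim\tau\rho$ and off-diagonal part of Frobenius norm $\lesssim\tau\sqrt\rho$. So (4), (11) and (12) imply
$$\mathcal C^*W\mathcal C=\mathcal S(gWg)\preceq W-\tfrac12I.$$
Thus $\mathcal C$ is a strict contraction in the $W$-norm, and $1+\mathcal C$ is invertible.

For a unit vector $u$, put $\psi=(1+\mathcal C)u$. Substituting $\mathcal Cu=\psi-u$ into the last inequality gives $2\,\mathrm{Re}\langle\psi,Wu\rangle\ge\frac12$, so $\|\psi\|\ge1/(4\tau)$. The left side of (14) therefore has an inverse of norm at most $16\tau^2$. Since $\|\mathcal S(g-J)\|\lesssim v^2(1+\rho)$, the spectrum of $(H_M)_{\rm free}$ is at distance at least $1/(32\tau^2)$ from zero.

**The good event.** Define
$$q=1+(1+\|\hat N\|)\max\{\|Q_M\|,\|Q_{-M}\|,\|Q_0\|\}.$$
Apply the Fact to $H_{\pm M}$, $H_0$ and $\hat N$, noting that $\|\hat N_{\rm free}\|\le2$. Take $x=c_1(\zeta\tau^6)^{-1/2}$ with $c_1$ a small constant. Then $q\lesssim\tau^2$ outside an event of probability at most $p_0=Cde^{-x}$. For any fixed $C'$, taking $c$ small in (4) ensures
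$$\chi^{C'}\sqrt{p_0}\lesssim e^{-x/4}\lesssim\zeta\tau^6.\tag{15}$$

**The bad event.** Integrating the Fact bounds each fixed moment of $\|\hat N\|$ by a power of $d$. If $\varepsilon>0$, then (1) and (9) give $\|Q_M\|\le\|\Lambda\|/t\le\chi$.

If $\varepsilon=0$, assume $n\ge m+40$ by transposing, and put $\sigma^2=\lambda_{\min}(\Sigma)$. By (2), $t\,\mathrm{Tr}R^{-1}\ge n-m$, so $L\succeq\sigma^2I/t$. Then (1) gives $\|R\|/t\le1+\chi$ and $t\|L\|\le t^2+n\|\Sigma\|$. From (9),
$$\|Q_M\|\lesssim\chi\big(1+\sigma^2\|(GG^\top)^{-1}\|\big).$$
Now $\mathrm{Tr}(GG^\top)^{-1}=\sum_i\mathrm{dist}_i^{-2}$, where $\mathrm{dist}_i$ is the distance from row $i$ to the span of the other rows. The matrix $G$ contains an independent summand with i.i.d. $\mathcal N(0,\sigma^2)$ entries. So $\mathrm{dist}_i^2/\sigma^2$ stochastically dominates a chi-squared variable with $41$ degrees of freedom, and $\mathbb E\|Q_M\|^{16}\lesssim\chi^{32}$.

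In both cases $\mathbb Eq^{12}\le\chi^{C}$. Cauchy–Schwarz and (15) now give
$$\mathbb Eq^6\lesssim\tau^{12}.\tag{16}$$

**Dependence on the signal.** We have the identities
$$g^{-1}Q_M=I+(J-JT-\hat N)Q_M,\qquad Q_M-Q_0=-Q_0\hat MQ_M,$$
$$Q_M+Q_{-M}-2Q_0=2Q_0\hat MQ_M\hat MQ_{-M}.$$
The first gives $\|g^{-1}Q_M\|\le q$, and hence $\|\hat MQ_{\pm M}\|_F\le q\sqrt{2\rho}$ by (10). Therefore
$$\|Q_M-Q_0\|_F,\ \|g^{-1}Q_M-JQ_0\|_F\le q^2\sqrt{2\rho},\qquad\|Q_M+Q_{-M}-2Q_0\|_*\le4q^3\rho.\tag{17}$$

### C.3 Gaussian noise

**Step 1: an approximate fixed-point equation.** The symmetric matrix $\bar Q_M$ has one positive definite and one negative definite diagonal block, so it is invertible. Gaussian integration by parts gives $\mathbb E[\hat NQ_M]=-\mathbb E[\mathcal S(Q_M)Q_M]$. Put $F_M=\mathcal S(Q_M-\bar Q_M)$. Then $\mathbb E[H_MQ_M]=I$ becomes
$$\bar Q_M^{-1}=g^{-1}-\Omega_M,\qquad\Omega_M=\mathcal S(\bar Q_M-J)+D_M,\qquad D_M=\mathbb E[F_MQ_M]\bar Q_M^{-1}.\tag{18}$$
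In particular $D_M$ is symmetric. Equivalently, $\bar Q_M^{-1}=H_M-V_M$ with $V_M=\hat N+\mathcal S(\bar Q_M)+D_M$. Since $\mathbb EF_M=0$,
$$D_M=-\mathbb E[F_MQ_MV_M].$$

We have $\partial_{\xi_i}Q_M=-Q_MA_iQ_M$. The Poincaré inequality, (13) and (16) give $\|\mathbb EF_M^2\|\lesssim v^4\tau^8$. By Cauchy–Schwarz, every random matrix $Y$ satisfies
$$\|\mathbb E[F_MY]\|_\diamond\lesssim v^2\tau^4(\mathbb E\|Y\|_\diamond^2)^{1/2},\tag{19}$$
where $\diamond$ is either the operator or the Frobenius norm. Thus $\|D_M\|\lesssim v^2\tau^6(\tau^2+\|D_M\|)$. Absorbing the last term by (4) yields $\|D_M\|\lesssim v^2\tau^8$.

**Step 2: the change in the error is proportional to the signal.** Write
$$D_0-D_M=\mathbb E[(F_M-F_0)Q_MV_M]+\mathbb E[F_0(Q_M-Q_0)V_M]+\mathbb E[F_0Q_0(V_M-V_0)].$$
The derivative of $Q_M-Q_0$ in $\xi_i$ is $-(Q_M-Q_0)A_iQ_M-Q_0A_i(Q_M-Q_0)$. So the Poincaré inequality, (13), (16) and (17) give $\mathbb E\|F_M-F_0\|_F^2\lesssim v^4\tau^{12}\rho$. The first term therefore has Frobenius norm $\lesssim v^2\tau^{10}\sqrt\rho$.

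The second term obeys the same bound, by (19) and (17), since $\|Q_M\hat N\|\le q$ and $\|Q_0\hat N\|\le q$. By (19) again, the third is $\lesssim v^2\tau^6(\tau^4\sqrt\rho+\|D_M-D_0\|_F)$. Absorbing once more,
$$\|D_M-D_0\|_F\lesssim v^2\tau^{10}\sqrt\rho.\tag{20}$$

**Step 3: stability at zero signal.** Symmetry of the noise gives $J\bar Q_MJ=\bar Q_{-M}$. So $\bar Q_0$ and $D_0$ are block diagonal. Put $P=J\bar Q_0\succ0$, $\Delta=P-I$ and $D'=JD_0$. Equation (18) reads
$$P^{-1}=I+\mathcal S(\Delta)-D'=T+\mathcal S(P)-D'.$$
We have $\|D'\|\|P\|\lesssim v^2\tau^{10}$, which is at most $1/(2\tau)$ by (4). The two forms of the equation then give
$$\Delta=PD'-P\mathcal S(\Delta),\qquad P\mathcal S(P)P\preceq\big(1+\tfrac1{2\tau}\big)P.$$

Let $\mathcal B(Y)=P\mathcal S(Y)$ and $\mathcal A(Y)=P\mathcal S(Y)P$. Expand $\mathcal B^j(Y)$ as the sum of the terms $(PA_{i_1}\cdots PA_{i_j})Y(A_{i_j}\cdots A_{i_1})$. Cauchy–Schwarz gives
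$$\|\mathcal B^j(Y)\|^2\le\|\mathcal A^j(YY^\top)\|\,\|\mathcal S^j(I)\|.$$
If $YY^\top\preceq aP$, then by (12) this is at most $a\|P\|\tau(1-\frac1{2\tau})^j$. In particular $\mathcal B^j\to0$, so $\Delta=\sum_j(-\mathcal B)^j(PD')$. Taking $a=\|D'\|^2\|P\|$ and summing,
$$\|\bar Q_0-J\|\le4\tau^{3/2}\|D'\|\|P\|\lesssim v^2\tau^{12}.\tag{21}$$

**Step 4: combining the bounds.** The diagonal part of $\bar Q_M-\bar Q_0$ is $\frac12(\bar Q_M+\bar Q_{-M})-\bar Q_0$. By (17) it has nuclear norm $\lesssim\tau^6\rho$, and the off-diagonal part has Frobenius norm $\lesssim\tau^4\sqrt\rho$. Together with Step 1, (11), (20) and (21), this gives
$$\|\Omega_M\|\lesssim\delta_0,\qquad\|(\Omega_M)_{\rm o}\|_F\lesssim\delta_0\sqrt\rho.$$
By (18), $\Xi_M=\sum_{k\ge0}\Omega_M(g\Omega_M)^k$, so $\|\Xi_M\|\lesssim\delta_0$. Replacing $\Omega_M$ by $(\Omega_M)_{\rm d}$ and $g$ by $J$ makes this series block diagonal. By (10), the replacement changes it by $O(\delta_0\sqrt\rho)$ in Frobenius norm. Since $(\Xi_0)_{\rm o}=0$, Proposition 4 holds for Gaussian noise.

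### C.4 Minibatch noise

Here $\varepsilon>0$. Let $N'$ be an independent Gaussian matrix with covariance $\Sigma$. For $s\in[0,1]$, let $Q$ be the resolvent $Q_M$ with noise $\sqrt sN+\sqrt{1-s}N'$. The covariance does not depend on $s$, so Section C.2 applies throughout. With $Z_a'$ an independent copy of $Z_a$, integration by parts in $N'$ gives
$$\frac d{ds}\mathbb EQ=-\sum_a\mathbb E\Big[\frac1{2\sqrt s}Q\hat Z_aQ+Q\hat Z_a'Q\hat Z_a'Q\Big].\tag{22}$$
Multiply on both sides by $g^{-1}$. We show that the result has norm $\lesssim\zeta\tau^8$, and differs from its value at $M=0$ by $\lesssim\zeta\tau^{10}\sqrt\rho$ in Frobenius norm. Integrating in $s$ then transfers Proposition 4 from the Gaussian case.

Fix $a$, and define $Q_*$ and $q_*$ by deleting $\sqrt sZ_a$ from the noise. They are independent of $Z_a$ and $Z_a'$. The deletion has norm at most $\beta$, which is small compared with $\tau^{-2}$. So the event $\mathcal E=\{q_*\le C\tau^2\}$ has probability at least $1-p_0$.

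**On $\mathcal E$.** Expand $Q=\sum_k(-\sqrt sQ_*\hat Z_a)^kQ_*$ in (22). The term with one noise factor has conditional mean zero. The two terms with two noise factors cancel in conditional mean. For each $k\ge3$ there remain words
$$UY_1Q_*Y_2\cdots Q_*Y_kU^\top,\qquad U=g^{-1}Q_*,\quad Y_i\in\{\hat Z_a,\hat Z_a'\},$$
whose coefficients have total absolute value at most $k^2$.

For fixed $X$ we have $\mathbb E\|XY_i\|_F^2\le w_a\|X\|_F^2$. Test a word against two unit vectors, apply this bound to $Y_1$ and $Y_k$, and bound the other $Y_i$ by $\beta$. Its conditional mean then has norm at most $w_aq_*^{k+1}\beta^{k-2}$.

To compare with $M=0$, replace the $k+1$ resolvent factors one at a time. Each resulting term contains one difference, of Frobenius norm at most $q_*^2\sqrt{2\rho}$ by (17). Test the term against $X$ with $\|X\|_F=1$. Group the difference with an adjacent $Y_i$. Group $X$ with an end factor $UY_1$ or $Y_kU^\top$ that uses a different index. Cauchy–Schwarz bounds the total change by $(k+1)w_aq_*^{k+2}\beta^{k-2}\sqrt{2\rho}$.

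Now sum over $k\ge3$ using $\beta q_*\le\frac12$, and over $a$ using $\sum_aw_a=1$. The two totals are $O(\beta\tau^8)$ and $O(\beta\tau^{10}\sqrt\rho)$.

**Off $\mathcal E$.** Subtract the mean-zero term $Q_*\hat Z_aQ_*/(2\sqrt s)$ and use $Q-Q_*=-\sqrt sQ\hat Z_aQ_*$. This leaves three words with coefficients at most one, each containing two copies of some $Y\in\{\hat Z_a,\hat Z_a'\}$. Each has norm at most $(q+q_*)^3\|Y\|^2$, and its change from $M=0$ is $\lesssim(q+q_*)^4\|Y\|^2\sqrt\rho$.

Let $\hat N_*$ be the noise after deletion. Then $q+q_*\lesssim\chi(1+\|\hat N_*\|)$, and $\sum_a\mathbb E\|\hat Z_a\|^2\le d$. The total contributions are thus at most $\chi^C\sqrt{p_0}$ and $\chi^C\sqrt{p_0\rho}$. Bound (15) completes the proof of Proposition 4. ∎

### C.5 From one damping level to the polar factor

**Part (b).** We have $(\bar Q_M-\bar Q_0)_{12}=g_{12}+E_t$, where $E_t$ is the upper right block of
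$$g\Xi_Mg-J\Xi_0J=(g-J)\Xi_Mg+J\Xi_M(g-J)+J(\Xi_M-\Xi_0)J.$$
Proposition 4 and (10) give $\|E_t\|_F\lesssim\delta_0\sqrt\rho$. Integrate using (3) and (9).

**Part (a).** Replace $M$ by $hM$ and let $h\to0$. By (2), $\sup_t\rho_t\to0$. The Jacobian $\mathcal P_t$ of $M\mapsto\mathbb E[G(t^2+G^\top G)^{-1}]$ at zero therefore satisfies
$$\|K_t^{-1/2}\mathcal P_tK_t^{-1/2}-I\|\le\delta.$$
It is symmetric, being the Hessian of $\frac12\mathbb E\log\det(t^2+G^\top G)$. The difference quotients are $O(\|K_t\|\|M\|_F)$, which is $\nu$-integrable by (2). So $\mathcal P=\int\mathcal P_t\,d\nu$, and (a) follows.

**Part (c), first assertion.** For symmetric noise $(\Xi_0)_{\rm o}=0$. We have
$$\langle\tilde M,(\bar Q_M)_{12}\rangle=\rho+\tfrac12\langle g\hat Mg,\Xi_M\rangle.$$
The diagonal blocks of $g\hat Mg$ are $2g_{12}g_{12}^\top$ and $-2g_{12}^\top g_{12}$, with total nuclear norm at most $4\rho$. Also $\|g\hat Mg\|_F\le\sqrt{2\rho}$. So the last term is $O(\delta_0\rho)$. Integrate in $t$.

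**Part (c), second assertion.** We locate the uncentered factors in whitened coordinates. Put $h=64v^2\rho$, so that $h\tau^2\le\frac14$. Consider the compact convex set of symmetric $B=\mathrm{Diag}(B_1,B_2)$ with $-hW\preceq B-I\preceq hW$.

For such $B$, let $X=B_1^{-1/2}\tilde MB_2^{-1/2}$. Let $\varphi(x)=\frac12(1+\sqrt{1+4x})$, which solves $\varphi=1+x/\varphi$. Define
$$L'=B_1^{1/2}\varphi(XX^\top)B_1^{1/2},\qquad R'=B_2^{1/2}\varphi(X^\top X)B_2^{1/2},\qquad\Lambda'=\mathrm{Diag}(L',R').$$
Then $L'=B_1+\tilde MR'^{-1}\tilde M^\top$ and $R'=B_2+\tilde M^\top L'^{-1}\tilde M$. Since $1-1/\varphi(x)\le x/(1+x)$ and $B\succeq\frac12I$, we have $\|\Lambda'^{-1}-B^{-1}\|_*\le16\rho$. By (8) and (11),
$$\big\|T+\mathcal S(\Lambda'^{-1})-I+\mathcal S(B-I)\big\|\le2h^2\tau^2+32v^2\rho\le h.$$
Also $\pm\mathcal S(B-I)\preceq hW-hI$. So the continuous map $B\mapsto T+\mathcal S(\Lambda'^{-1})$ preserves the set, and it has a fixed point by Brouwer's theorem.

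At that point $(L',R')$ solves the uncentered system. The uniqueness proof in Claim 1 does not use centering, so $(L',R')$ is the whitened form of $(L_t^G,R_t^G)$. Let $x_i$ be the squared singular values of $X$ and $\varphi_i=\varphi(x_i)$. Then
$$\langle M,(L_t^G)^{-1}M(R_t^G)^{-1}\rangle=\sum_i\frac{x_i}{\varphi_i^2}=\sum_i\frac{x_i}{1+x_i}\big(1-\varphi_i^{-1}+\varphi_i^{-2}\big).$$
The last factor lies in $[\frac34,1]$, and $\sum_ix_i/(1+x_i)=(1+O(h\tau))\rho$. Integrating proves (c). ∎

**Proof of (5).** For $s>0$ we have $0\le1-s/\sqrt{s^2+\varepsilon^2}\le\varepsilon^2/(s^2+\varepsilon^2)$. Apply Cauchy–Schwarz in the singular value decomposition of $G$, and use (9) at $t=\varepsilon$. The left side of (5) is then at most $\varepsilon\|(\bar Q_M)_{11}\|^{1/2}\|(\bar Q_M)_{22}\|^{1/2}\le2\varepsilon$. ∎

## D Proof of Theorem 2 (whitening down to a flat floor)

In this appendix, implied constants are polynomial in $\kappa/\gamma$. Fix $t\ge\varepsilon$, and put $u=tm/\mathrm{Tr}L_t^{-1}\ge t^2$. By (1) and (6), $\mathrm{cond}(L_t)\le\kappa$ and
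$$\kappa^{-1}uI\preceq tL_t\preceq\kappa uI,\qquad\frac muB\preceq\frac{R_t}t-I\preceq\frac{\kappa m}uB.\tag{23}$$
Hence $L_t\otimes R_t\succeq\kappa^{-1}I\otimes mB$, which gives $v^2\le\kappa^2/m$. It remains to estimate $u$ and $\tau$.

**The tail.** Let $p_j$ be the decreasing eigenvalues of $I-tR_t^{-1}$, extended by zero, and let $j_\pm=\lceil(1\pm\gamma)m\rceil$. By (2) and (23),
$$\sum_jp_j=m\Big(1-\frac{t^2}u\Big),\qquad\frac{mb_j}u\le\frac{p_j}{1-p_j}\le\frac{\kappa mb_j}u.$$
Thus $p_{j_+}\le1/(1+\gamma)$, so $mb_{j_+}\le u/\gamma$. Condition (7) then gives $mb_{j_-}\le2\kappa u/\gamma$. For all $j\ge j_-$ we therefore have $1-p_j\asymp1$ and $p_j\asymp mb_j/u$. Summing over $j>m$ shows $\lambda\lesssim u$.

**Case $t^2\ge\gamma u/2$.** Here $u\asymp t^2+\lambda$, and $T_{11}=tL_t^{-1}\succeq\frac\gamma{2\kappa}I$.

**Case $t^2<\gamma u/2$.** Here $\sum_{j\ge j_-}p_j\ge\gamma m/2$. Using (7) and $\gamma mb_{j_+}\le\lambda$,
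$$u\lesssim\sum_{j\ge j_-}b_j\le mb_{j_-}+\lambda\lesssim\lambda+\varepsilon^2.$$
So again $u\asymp t^2+\lambda$. Moreover, (6) and (23) give
$$\mathcal S(T)_{11}\succeq t\,\mathrm{Tr}(BR_t^{-2})L_t^{-1}\succeq\frac{\sum_jp_j(1-p_j)}{\kappa^2m}I\gtrsim I.$$

**Relaxation time.** In both cases, the first block of $\mathcal S^2(I)=I-T-\mathcal S(T)$ is at most $(1-\theta)I$ for some $\theta\asymp1$. The first block of $\mathcal S^3(I)$ obeys the same bound because $\mathcal S^3(I)\preceq\mathcal S^2(I)$. So does its second block, which is the image under $\mathcal S$ of the first block of $\mathcal S^2(I)$. Hence $\tau\le3/\theta$.

**Integration.** By (23) and $u\asymp t^2+\lambda$,
$$K_t\asymp I\otimes\big((t^2+\lambda)I+mB\big)^{-1}.$$
The singular values of $\tilde M$ are likewise comparable to those of $M((t^2+\lambda)I+mB)^{-1/2}$, so
$$\rho_t\asymp\mathrm{Tr}\big[M^\top M\big((t^2+\lambda)I+mB+M^\top M\big)^{-1}\big].$$
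Integrate both relations against $\nu$, and apply parts (a) and (c) of Theorem 1. Finally use $mB\preceq\mathbb E[N^\top N]\preceq\kappa mB$, the identity $\mathbb E[G^\top G]=M^\top M+\mathbb E[N^\top N]$, and operator monotonicity of the square root. ∎

## E Proofs of Claims 2 and 3

**Proof of Claim 2.** If both marginals are scalar, the minimizer of $\mathcal J_t$ among scalar pairs solves (1). So every $K_t$ is scalar.

Conversely, let $f_t(\Sigma)=\min\mathcal J_t$, and let $\Sigma_0$ be the multiple of the identity with the same trace as $\Sigma$. At a scalar pair, $\mathcal J_t$ depends on the covariance only through its trace. Testing each of the two problems with the minimizer of the other gives
$$0\le f_t(\Sigma_0)-f_t(\Sigma)\le\langle K_t,\Sigma_0-\Sigma\rangle.$$
If $K$ is scalar, the right side integrates to zero. For almost every $t$, the scalar minimizer for $\Sigma_0$ is then also the minimizer for $\Sigma$. Equation (1) now shows that both marginals are scalar. ∎

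**Proof of Claim 3.** At $h=0$ we have $L_t=\ell I$ and $R_t=rI$. By (1), $x=1/(\ell r)$ satisfies $t^2x=(1-nx)(1-mx)$. With $x=\xi/n$, this says $t=\sqrt n\,\omega_y(\xi)$ for $\xi\in(0,1)$. Integration by parts gives
$$\frac2\pi\int_0^\infty x\,dt=\frac{c_y}{\sqrt n},\qquad n\int_0^\infty x^2\,dt=p_y\int_0^\infty x\,dt.$$

Write $L=I+h\Theta_L$ and $R=I+h\Theta_R$, where $\Theta_L$ and $\Theta_R$ are traceless. The linearization of (1) is solved by $\dot L_t=n\Theta_L/r$ and $\dot R_t=m\Theta_R/\ell$. Hence
$$\dot K_t=-x^2\,(n\,\Theta_L\otimes I+m\,I\otimes\Theta_R),$$
and integrating in $t$ gives the expansion.

To justify differentiating under the integral, let $k=\langle K_t,\Sigma\rangle$. Uniformly in $t$, both factors have condition number $1+O(h)$, and $k=(1+O(h))\,\mathrm{Tr}L_t^{-1}\,\mathrm{Tr}R_t^{-1}$. By (2),
$$\frac{t^2k}{(m-k)(n-k)}=1+O(h).$$
The logarithm of the left side has derivative at least one in $\log k$. So $k=(1+O(h))mnx$ and $\|K_t-xI\|=O(h)x$, and dominated convergence applies.

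For $y=1$ we have $\int\omega_1=\frac43$ and $\int\xi\omega_1=\frac4{15}$, so $p_1=\frac25$. For $y=0$ the two integrals are $\frac\pi2$ and $\frac\pi8$, so $p_0=\frac12$. ∎
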